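# Multilevel Algorithms for Fourier Basis Pursuit and Compressive Principal Component Pursuit at Almost the Cost of One Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals and videos are routinely reconstructed from some of their Fourier coefficients by minimising an $\ell_1$ norm, a total variation or, in compressive principal component pursuit (CPCP), a nuclear norm plus an $\ell_1$ norm. With $N$ unknowns, standard solvers can need about $\sqrt N$ iterations even for constant relative accuracy. Multilevel methods have been proposed as a remedy, but their guarantees either repeat the single-level rate or assume that the solution lies in the coarse space. We give a multilevel algorithm with fixed restriction operators that makes no assumption on the solution or the sampling pattern. It reaches expected relative error $\epsilon$ at the cost of $\epsilon^{-2}N^{o(1)}$ single-level iterations. Fourier basis pursuit, total variation reconstruction and total variation deblurring are thus solved in $\epsilon^{-2}N^{1+o(1)}$ operations. Fourier-sampled CPCP on an $m\times n$ matrix takes $\epsilon^{-2}mn^{\omega-1}N^{o(1)}$ operations. It follows that sparse signals can be recovered to high precision in almost linear time from every Fourier sampling pattern with the null space property.

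## 1 Introduction

Compressed sensing reconstructs a structured signal from few linear measurements by convex optimisation. In its founding example [2], the measurements are Fourier coefficients and the reconstruction minimises the $\ell_1$ norm (basis pursuit) or the total variation. A video is better modelled as the sum of a low-rank matrix and a sparse one [3], which leads to compressive principal component pursuit (CPCP) [4]. With Fourier measurements, CPCP is a standard model in dynamic magnetic resonance imaging [5].

The usual solvers include the inexact augmented Lagrange multiplier method (IALM) [6], accelerated proximal gradient (APG) [7] and Frank-Wolfe thresholding (FW-T) [8]. Their iteration counts grow with the number $N$ of unknowns. Smoothing [9, 10] reaches relative error $\epsilon$ in $O(\sqrt N/\epsilon)$ iterations, which for basis pursuit means about $N^{3/2}/\epsilon$ operations. Reweighted least squares [11] needs about $N^{1/3}$ iterations for fixed $\epsilon$, but solves a weighted linear system in each.

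Faster algorithms restrict the input. Greedy methods [12] rely on the restricted isometry property, and sparse Fourier transforms [13] choose their own samples. Kelner et al. [14] allow arbitrary rows to be added to a restricted isometry, in time nearly linear in the size of the dense measurement matrix. We know of no almost linear bound in $N$ that holds for all sampling patterns.

Multilevel optimisation [15] tries to move the work to smaller, coarse models. Hovhannisyan, Panagakis, Parpas and Zafeiriou [1] brought this approach to CPCP. Their analysis assumes that the low-rank component lies in the range of a fixed prolongation operator. Other general schemes [16–19] avoid such an assumption, but to our knowledge their guarantees do not improve the worst-case order of the single-level rate. This leaves open whether fixed restriction operators can give a provable speed-up that covers every instance.

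We show that they can when the measurements are Fourier coefficients. We coarsen the dual problem by decimation and keep a coarse model for every shift of the decimated grid, so no part of the solution is lost. Each level passes its gradient and its local curvature to the next. A square function inequality shows that the curvature terms of all the shifts together cost no more than a single one can. Our contributions are as follows.

- Theorem 3 solves Fourier-sampled CPCP, with any separable convex loss, to expected relative error $\epsilon$ in $\epsilon^{-2}mn^{\omega-1}N^{o(1)}$ operations. Without a low-rank term the bound is $\epsilon^{-2}N^{1+o(1)}$, and this exponent of $N$ is optimal.
- Theorem 1 shows that IALM, APG and FW-T need polynomially many iterations on the same class of problems.
- Section 4 derives almost linear time algorithms for sparse recovery under the null space property and for total variation imaging.

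Several ingredients are borrowed. The update at each level is a block-coordinate Frank-Wolfe step [20]. Trace powers as smooth spectral norms appear in [21], and local curvature is used for coordinate descent in $\ell_\infty$ regression in [22]. Boosting a crude solver, removing the residual in geometric stages, and balancing a recursion to get an $N^{o(1)}$ overhead all follow work on network flows [23, 24]. The new parts are the hierarchy of dual models and its analysis in Lemma 3.

*Notation.* Matrices and vectors are complex and set in boldface, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Re}\operatorname{tr}(\mathbf X^*\mathbf Y)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_2$ is the spectral or Euclidean norm. Soft thresholding at level $\tau$ is $\mathcal S_\tau$. We fix any $\omega$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; $\omega=3$ is allowed.

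## 2 Compressive Principal Component Pursuit and Basis Pursuit

The unknowns are arrays indexed by $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, where every $n_j$ is a power of two. Some axes label rows and the rest label columns, so an array is also an $m\times n$ matrix. We take $m\ge n$ and $N=mn\ge4$.

Let $\mathcal F$ be the unitary discrete Fourier transform along a chosen set of axes, and let $N_F$ be the product of their lengths. Axes of length two give the Walsh-Hadamard transform. Since $\mathcal F$ multiplies on the left and right by unitary matrices, it preserves the nuclear norm. We study

$$F^\star=\min_{\mathbf L,\mathbf S}F(\mathbf L,\mathbf S),\qquad F(\mathbf L,\mathbf S)=f(\mathcal F(\mathbf L+\mathbf S))+\lambda_L\|\mathbf L\|_*+\lambda_S\|\mathbf S\|_1. \tag{1}$$

One of the positive weights may be infinite, which forces its variable to vanish. If $\lambda_L=\infty$ we take $n=1$.

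**Assumption 1.** The loss $f$ is a sum of functions $f_c$, one for each *cell* $c\subset G$, each depending only on the entries in its cell. Every $f_c$ is closed and convex, takes values in $[0,\infty]$, and has infimum zero. The cells are the single entries. If $\lambda_L=\infty$, they may instead be the fibres along one untransformed axis of bounded length.

For a sampling pattern $\Omega\subseteq G$, let $\mathcal Q$ be the space of arrays whose transform is supported on $\Omega$. The CPCP loss $\frac12\|\mathcal P_{\mathcal Q}[\mathbf L+\mathbf S-\mathbf D]\|_F^2$ satisfies Assumption 1. So does the constraint $\mathcal P_{\mathcal Q}[\mathbf L+\mathbf S-\mathbf D]=\mathbf 0$, which gives basis pursuit when $\lambda_L=\infty$.

Put $g_c(\mathbf y)=\inf_{\mathbf x}\{f_c(\mathbf x)+\langle\mathbf x,\mathbf y\rangle\}$. We count exact arithmetic operations. We also count as one operation the solution of either of the bounded-dimensional *cell problems*

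$$\max_{\|\mathbf y\|_\infty\le\rho}\Big\{g_c(\mathbf y)-\langle\mathbf x,\mathbf y\rangle-\sum_ja_j|y_j|^2\Big\},\qquad \min_{\mathbf e}\{f_c(\mathbf x+\mathbf e)+\|\mathbf e\|_1\}, \tag{2}$$

where $a_j\ge0$. For the two losses above, both have closed forms.

### 2.1 Single-Level Solvers

Consider basis pursuit on $\mathbb Z_N$: minimise $\|\mathbf s\|_1$ subject to $\mathcal P_{\mathcal Q}\mathbf s=\mathbf d$. IALM, with non-decreasing penalties $\mu_k$, iterates

$$\mathbf s^{(k+1)}=\mathcal S_{1/\mu_k}[\mathbf d+\mathcal P_{\mathcal Q^\perp}\mathbf s^{(k)}+\mu_k^{-1}\mathbf y^{(k)}],\qquad \mathbf y^{(k+1)}=\mathbf y^{(k)}+\mu_k(\mathbf d-\mathcal P_{\mathcal Q}\mathbf s^{(k+1)}).$$

APG, with non-increasing thresholds $\tau_k$ and momenta $\beta_k\in[0,1]$, iterates

$$\mathbf s^{(k+1)}=\mathcal S_{\tau_k}\big[\mathbf d+\mathcal P_{\mathcal Q^\perp}\big(\mathbf s^{(k)}+\beta_k(\mathbf s^{(k)}-\mathbf s^{(k-1)})\big)\big].$$

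All methods in the next theorem start from zero. Its second part is the classical chain argument.

**Theorem 1.**

1. There is a basis pursuit instance of value $1$ on which IALM and APG, with any such parameters, need $\Omega(\sqrt{N/\log N})$ iterations to reach $\|\mathbf s\|_1\le2$ and $\|\mathcal P_{\mathcal Q}\mathbf s-\mathbf d\|_2\le\|\mathbf d\|_2/4$.
2. Consider any method, such as FW-T, that uses only gradients of the loss, linear combinations, and maps that do not enlarge supports. On some instance of (1) it needs $N/4$ gradients to reach $F\le NF^\star$.

*Proof.* 1. Let $\mathbf d=\mathcal P_{\mathcal Q}\mathbf e_0$, so that $d_0=\|\mathbf d\|_2^2=|\Omega|/N$. By Hoeffding's inequality and a union bound, some $\Omega$ of size $O(\log N)$ has $|d_t|\le d_0/4$ for all $t\ne0$. Then $\mathbf e_0$ is optimal, with dual certificate $\mathbf d/d_0$. A vector $\mathbf s$ with the stated accuracy satisfies

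$$\tfrac34\le\langle\mathbf d/d_0,\mathbf s\rangle\le|s_0|+\tfrac14(2-|s_0|),$$

so $\|\mathbf s\|_2\ge1/3$. It therefore suffices to show that $\|\mathbf s^{(k)}\|_2\le k\|\mathbf d\|_2$.

For IALM, let $\mathbf z^{(k)}$ be the argument of the thresholding. Then

$$\mathbf z^{(k+1)}-\mathbf d=\mathcal P_{\mathcal Q^\perp}\mathbf s^{(k+1)}+\tfrac{\mu_k}{\mu_{k+1}}\mathcal P_{\mathcal Q}(\mathbf z^{(k)}-\mathbf s^{(k+1)}).$$

Since $\langle\mathbf s^{(k+1)},\mathbf z^{(k)}-\mathbf s^{(k+1)}\rangle\ge0$, the right side has norm at most $\|\mathbf z^{(k)}\|_2$. Hence $\|\mathbf s^{(k+1)}\|_2\le\|\mathbf z^{(k)}\|_2\le(k+1)\|\mathbf d\|_2$.

For APG, the proximal gradient inequality [7, Lemma 2.3] shows that

$$\tfrac12\|\mathcal P_{\mathcal Q}\mathbf s^{(k)}-\mathbf d\|_2^2+\tau_k\|\mathbf s^{(k)}\|_1+\tfrac12\|\mathbf s^{(k)}-\mathbf s^{(k-1)}\|_2^2$$

is non-increasing. Every step thus has length at most $\|\mathbf d\|_2$.

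2. Take $\lambda_L=\infty$, $\lambda_S=N^{-3}$ and the loss $\frac12\|\partial\mathbf s-\mathbf e_0+\mathbf e_{N/2}\|_2^2$, where $(\partial\mathbf s)_t=s_t-s_{t-1}$. The indicator of $\{0,\dots,N/2-1\}$ gives $F^\star\le1/(2N^2)$. After $k$ gradients, all vectors are supported within distance $k$ of $\{0,N/2\}$. If $k<N/4$, the residual sums to $-1$ over $-N/4<t\le N/4$, so the loss is at least $1/N$. ∎

### 2.2 The Dual Problem

From now on we scale the objective so that $\min\{\lambda_L,\lambda_S\sqrt{N_F}\}=1$. Define a block diagonal matrix and a norm by

$$\mathcal A\mathbf Y=\lambda_L^{-1}\mathbf Y\oplus\lambda_S^{-1}\operatorname{diag}(\mathcal F^*\mathbf Y),\qquad\|\mathbf Y\|=\|\mathcal A\mathbf Y\|_2 .$$

The norm without a subscript always means this one, and $\|\cdot\|^\circ$ is its dual.

A block matrix $\mathbf Z=\mathbf Z_L\oplus\operatorname{diag}(\mathbf Z_S)$ encodes the pair $\mathbf L=\lambda_L^{-1}\mathcal F^*\mathbf Z_L$, $\mathbf S=\lambda_S^{-1}\mathbf Z_S$. Problem (1) then becomes the minimisation of $f(\mathcal A^*\mathbf Z)+\|\mathbf Z\|_*$.

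Let $g$ be the sum of the $g_c$. Since $\mathcal A^*$ is onto, Fenchel duality gives, for $\rho>0$,

$$\phi_\rho(\mathbf Z):=\min_{\mathbf Z'}\{f(\mathcal A^*(\mathbf Z+\mathbf Z'))+\rho\|\mathbf Z'\|_*\}=\max_{\|\mathbf Y\|\le\rho}\{g(\mathbf Y)-\langle\mathbf Z,\mathcal A\mathbf Y\rangle\}. \tag{3}$$

In particular, $F^\star=\phi_1(\mathbf 0)$. Each $g_c$ is closed and concave and vanishes at zero, so

$$g(t\mathbf Y)\le t\,g(\mathbf Y)\qquad(t\ge1). \tag{4}$$

## 3 Multilevel Algorithms

We first construct a recursive method that maximises $g$ up to a factor of four in the radius of the dual ball. An outer loop then turns it into a primal solver of any relative accuracy.

### 3.1 The Coarse Model

Fix a power of two $b$. Starting from $G$, repeatedly keep every second index along one axis. Use a row axis when at least as many rows as columns remain, and a column axis otherwise. If the cells are fibres, never decimate their axis.

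Grouping $\log_2b$ decimations into one level gives subgroups $G=G_0\supset G_1\supset\dots\supset G_h$. Each has index $b$ in the previous one, except that the last index may be smaller. The cosets of $G_h$ are the cells.

A *block of level $\ell$* is a coset of $G_\ell$, and its *children* are the blocks of level $\ell+1$ inside it. Restriction to a block is decimation, and prolongation fills in zeros. We write $\mathbf Y_c$ for the array that equals $\mathbf Y$ on $c$ and vanishes elsewhere. Let

$$\mathcal H(\mathbf Y)=\begin{pmatrix}\mathbf 0&\mathcal A\mathbf Y\\(\mathcal A\mathbf Y)^*&\mathbf 0\end{pmatrix}.$$

This Hermitian matrix has order at most $4N$ and largest eigenvalue $\|\mathbf Y\|$. The next lemma takes the place of any assumption on the solution.

**Lemma 1.** For every subgroup $G'\subseteq G$ and every $\mathbf Y$,

$$\sum_{c\in G/G'}\mathcal H(\mathbf Y_c)^2\preceq\|\mathbf Y\|^2\,\mathbf I .$$

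Consequently $\|\mathbf Y_c\|\le\|\mathbf Y\|$ for every coset $c$, and $\|\mathbf Y\|_\infty\le\|\mathbf Y\|\le N\|\mathbf Y\|_\infty$.

*Proof.* Let $\chi\mathbf Y$ be the entrywise product of $\mathbf Y$ with a character $\chi$ of $G$. This product multiplies the rows and columns of $\mathbf Y$ by unimodular numbers. It also shifts $\mathcal F^*\mathbf Y$ cyclically and changes the phases of its entries. Hence $\|\chi\mathbf Y\|=\|\mathbf Y\|$.

If $\chi$ is trivial on $G'$, then $\mathcal A(\chi\mathbf Y)=\sum_c\chi(c)\mathcal A\mathbf Y_c$. Averaging over these characters and using their orthogonality gives

$$\sum_c(\mathcal A\mathbf Y_c)(\mathcal A\mathbf Y_c)^*=\operatorname*{avg}_\chi\ \mathcal A(\chi\mathbf Y)\,(\mathcal A(\chi\mathbf Y))^*\preceq\|\mathbf Y\|^2\mathbf I.$$

The same holds with the factors in the opposite order, which proves the first claim. For the last claim, take $G'$ trivial and note that, by our scaling, an array with a single entry $y$ has norm $|y|$. ∎

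For $\mathbf M\succeq\mathbf 0$, define the non-negative quadratic forms

$$q_{\mathbf M}(\mathbf Y)=\operatorname{tr}\big(\mathbf M\,\mathcal H(\mathbf Y)^2\big),\qquad q_{\mathbf M,j}(\mathbf Y)=\sum_{c\in G/G_j}q_{\mathbf M}(\mathbf Y_c).$$

Lemma 1 gives a bound that does not grow with the number of blocks:

$$q_{\mathbf M,j}(\mathbf Y)\le\|\mathbf Y\|^2\operatorname{tr}\mathbf M. \tag{5}$$

The *coarse model* on a block $c$, with data $(\mathbf C,\mathbf M)$, is the function

$$g(\mathbf Y)-\langle\mathbf C,\mathbf Y\rangle-q_{\mathbf M}(\mathbf Y),\qquad\mathbf Y\text{ supported on }c. \tag{6}$$

The linear term carries gradients from the finer levels, and the quadratic term carries their curvature.

Each level enforces its own norm constraint through a potential. For even $p\ge2$, put

$$\mathbf T(\mathbf Y)=\tfrac13(2\mathbf I+\mathcal H(\mathbf Y)),\qquad\varphi_p(\mathbf Y)=\operatorname{tr}\mathbf T(\mathbf Y)^p\ \ge\ \Big(\frac{2+\|\mathbf Y\|}3\Big)^p. \tag{7}$$

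We use the Lieb-Thirring inequality [25], which states that $\operatorname{tr}(\mathbf A^{1/2}\mathbf B\mathbf A^{1/2})^p\le\operatorname{tr}(\mathbf A^p\mathbf B^p)$ for $\mathbf A,\mathbf B\succeq\mathbf 0$ and $p\ge1$.

**Lemma 2.** Let $\|\mathbf Y\|\le1$ and $\mathbf W=\mathbf T(\mathbf Y)^{p-1}$. Let $\mathbf K_p(\mathbf Y)$ be $2p/3$ times the upper right block of $\mathbf W$.

1. We have $\nabla\varphi_p(\mathbf Y)=\mathcal A^*\mathbf K_p(\mathbf Y)$ and
$$\|\nabla\varphi_p(\mathbf Y)\|^\circ\le\|\mathbf K_p(\mathbf Y)\|_*\le\tfrac p3\operatorname{tr}\mathbf W\le p\,\varphi_p(\mathbf Y).$$
2. If $\|\mathbf\Delta\|\le1/p$, then
$$\varphi_p(\mathbf Y+\mathbf\Delta)\le\varphi_p(\mathbf Y)+\langle\nabla\varphi_p(\mathbf Y),\mathbf\Delta\rangle+\tfrac{p^2}3q_{\mathbf W}(\mathbf\Delta).$$
3. For $r\ge0$,
$$\langle\nabla\varphi_p(\mathbf Y),\mathbf Y\rangle-\tfrac{pr}3\operatorname{tr}\mathbf W\ge\varphi_p(\mathbf Y)-4N\big(\tfrac{2+r}3\big)^p.$$

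*Proof.* Write $\mathbf T=\mathbf T(\mathbf Y)$, so that $\mathbf T\succeq\mathbf I/3$. The derivative of $\varphi_p$ in direction $\mathbf\Delta$ is $\frac p3\operatorname{tr}(\mathbf W\mathcal H(\mathbf\Delta))$. The off-diagonal block of a positive semidefinite matrix has nuclear norm at most half the trace of the matrix, and $\mathbf W\preceq3\mathbf T^p$. This gives part 1.

For part 2, let $\mathbf E=\frac13\mathbf T^{-1/2}\mathcal H(\mathbf\Delta)\mathbf T^{-1/2}$. Then $\|\mathbf E\|_2\le1/p$ and $\mathbf T(\mathbf Y+\mathbf\Delta)=\mathbf T^{1/2}(\mathbf I+\mathbf E)\mathbf T^{1/2}$. Since $(1+x)^p\le1+px+p^2x^2$ for $|x|\le1/p$, the Lieb-Thirring inequality gives

$$\varphi_p(\mathbf Y+\mathbf\Delta)\le\operatorname{tr}\big(\mathbf T^p(\mathbf I+p\mathbf E+p^2\mathbf E^2)\big).$$

Finally, $\operatorname{tr}(\mathbf T^p\mathbf E^2)=\frac19\operatorname{tr}(\mathbf W\mathcal H(\mathbf\Delta)\mathbf T^{-1}\mathcal H(\mathbf\Delta))\le\frac13q_{\mathbf W}(\mathbf\Delta)$.

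For part 3, put $a=(2+r)/3$. The left side is the sum of $pt^p-pat^{p-1}$ over the eigenvalues $t$ of $\mathbf T$. By Young's inequality, each term is at least $t^p-a^p$. ∎

### 3.2 Multilevel Frank-Wolfe

In this subsection, $g$ may be any sum over the cells of closed proper concave functions that vanish at zero. Put $\Gamma=\max_{\|\mathbf Y\|\le1}g(\mathbf Y)$.

The method takes a tolerance $\delta\in(0,1)$ and a scale $w_0\ge0$. Let $p$ be the least even integer with $5N^3(7/8)^p\le\delta$. Let $b$ be the least power of two that is at least $\max\{8p,\exp\sqrt{\ln N\ln p}\}$. Set

$$\gamma=\frac1{6p},\qquad\theta=\frac\gamma{1-\gamma},\qquad w_\ell=(8p)^\ell w_0 .$$

> **Algorithm 1.** Recursive multilevel Frank-Wolfe, $\mathrm{RML}(c,\mathbf C,\mathbf M)$, for a block $c$ of level $\ell$.
>
> 1. If $c$ is a cell, return a maximiser of (6) over $\|\mathbf Y\|\le1$.
> 2. Set $\mathbf Y\leftarrow\mathbf 0$, and let $\nu$ be the number of children of $c$.
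> 3. Repeat $\nu p^2$ times:
>    - $\mathbf W\leftarrow\mathbf T(\mathbf Y)^{p-1}$.
>    - $\mathbf C'\leftarrow\mathbf C+\nabla q_{\mathbf M}(\mathbf Y)+w_\ell\nabla\varphi_p(\mathbf Y)$ and $\mathbf M'\leftarrow\theta\mathbf M+\frac{pw_\ell}9\mathbf W$.
>    - Draw a child $e$ uniformly at random, and set $\mathbf V\leftarrow\mathrm{RML}(e,\mathbf C',\mathbf M')$.
>    - $\mathbf Y\leftarrow\mathbf Y+\gamma(\mathbf V-\mathbf Y_e)$.
>    - If $\varphi_p(\mathbf Y)>1$, reset $\mathbf Y\leftarrow\mathbf 0$.
> 4. Return $\mathbf Y$.

On a cell, $\|\mathbf Y\|=\|\mathbf Y\|_\infty$ and $q_{\mathbf M}$ is diagonal, so step 1 is a cell problem (2). Also $\varphi_p(\mathbf 0)\le4N(2/3)^p\le1/2$. By the reset rule and (7), every iterate and every output therefore satisfies $\|\mathbf Y\|\le1$.

Call the data $(\mathbf C,\mathbf M)$ *admissible at level $\ell$* if

$$\Gamma+\|\mathbf C\|^\circ+2\operatorname{tr}\mathbf M\le w_\ell/4.$$

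Define error terms by $\xi_c=0$ for a cell, and by $\xi_c=5Nw_\ell(7/8)^p+\sum_e\xi_e$ for any other block $c$ of level $\ell$ with children $e$.

**Lemma 3.** Let $c$ have level $\ell$, and let $(\mathbf C,\mathbf M)$ be admissible at that level. For every fixed $\mathbf U$ supported on $c$ with $\|\mathbf U\|\le1/4$, the output $\mathbf Y$ of Algorithm 1 satisfies

$$\mathbb E\big[g(\mathbf Y)-\langle\mathbf C,\mathbf Y\rangle-q_{\mathbf M}(\mathbf Y)\big]\ge t(\mathbf U)-\xi_c,$$

where

$$t(\mathbf U)=g(\mathbf U)-\langle\mathbf C,\mathbf U\rangle-\sum_{j=\ell}^h\theta^{j-\ell}q_{\mathbf M,j}(\mathbf U).$$

*Proof.* We may assume that $g(\mathbf U)$ is finite. For a cell the claim is immediate. Assume it at level $\ell+1$, and write $w=w_\ell$ and $\varphi=\varphi_p$.

*The recursive calls are admissible.* We have $\|\nabla q_{\mathbf M}(\mathbf Y)\|^\circ\le2\operatorname{tr}\mathbf M$. Since $\varphi(\mathbf Y)\le1$, Lemma 2 gives $\|\nabla\varphi(\mathbf Y)\|^\circ\le p$ and $\operatorname{tr}\mathbf W\le3$. Hence

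$$\Gamma+\|\mathbf C'\|^\circ+2\operatorname{tr}\mathbf M'\le\tfrac w2+pw+\tfrac23pw\le2pw=w_{\ell+1}/4 .$$

*Resets do no harm.* We follow the function

$$J(\mathbf Y)=g(\mathbf Y)-\langle\mathbf C,\mathbf Y\rangle-q_{\mathbf M}(\mathbf Y)-\theta q_{\mathbf M,\ell+1}(\mathbf Y)-w\varphi(\mathbf Y),$$

which is a lower bound for (6). Let $\mathbf\Delta=\mathbf V-\mathbf Y_e$, and let $\mathbf Y'=\mathbf Y+\gamma\mathbf\Delta$ be the trial point. By Lemma 1, $\|\mathbf\Delta\|\le2$ and $\|\mathbf Y'\|\le2$. If $\varphi(\mathbf Y')>1$, then (4) gives

$$J(\mathbf Y')\le2\Gamma+2\|\mathbf C\|^\circ-w\le-w/2\le J(\mathbf 0).$$

The next iterate $\mathbf Y^+$ thus always satisfies $J(\mathbf Y^+)\ge J(\mathbf Y')$.

*One step.* Separability and concavity give $g(\mathbf Y')-g(\mathbf Y)\ge\gamma(g(\mathbf V)-g(\mathbf Y_e))$. The quadratic terms satisfy the identities

$$q_{\mathbf M}(\mathbf Y')-q_{\mathbf M}(\mathbf Y)=\gamma\langle\nabla q_{\mathbf M}(\mathbf Y),\mathbf\Delta\rangle+\gamma^2q_{\mathbf M}(\mathbf\Delta),$$

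$$q_{\mathbf M,\ell+1}(\mathbf Y')-q_{\mathbf M,\ell+1}(\mathbf Y)=\gamma\big(q_{\mathbf M}(\mathbf V)-q_{\mathbf M}(\mathbf Y_e)\big)-\gamma(1-\gamma)q_{\mathbf M}(\mathbf\Delta).$$

Since $\theta\gamma(1-\gamma)=\gamma^2$, the terms in $q_{\mathbf M}(\mathbf\Delta)$ cancel in $J$. Lemma 2(2), together with $q_{\mathbf W}(\mathbf\Delta)\le2q_{\mathbf W}(\mathbf V)+2q_{\mathbf W}(\mathbf Y_e)$, gives

$$\varphi(\mathbf Y')-\varphi(\mathbf Y)\le\gamma\langle\nabla\varphi(\mathbf Y),\mathbf\Delta\rangle+\gamma\tfrac p9\big(q_{\mathbf W}(\mathbf V)+q_{\mathbf W}(\mathbf Y_e)\big).$$

Combining these relations,

$$\begin{aligned}\frac{J(\mathbf Y^+)-J(\mathbf Y)}\gamma\ge{}&\big[g(\mathbf V)-\langle\mathbf C',\mathbf V\rangle-q_{\mathbf M'}(\mathbf V)\big]\\&-g(\mathbf Y_e)+\langle\mathbf C',\mathbf Y_e\rangle+\theta q_{\mathbf M}(\mathbf Y_e)-\tfrac{pw}9q_{\mathbf W}(\mathbf Y_e).\end{aligned}$$

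*Summing over the children.* The bracket is the coarse model of the child $e$. Condition on $\mathbf Y$ and $e$, and apply the induction hypothesis with $\mathbf U_e$, whose norm is at most $1/4$ by Lemma 1. Then sum over $e$. By (5) and $\theta\le1/2$, the subtracted terms involving $q_{\mathbf W}$ total

$$\frac{pw}9\Big(q_{\mathbf W,\ell+1}(\mathbf Y)+\sum_{j>\ell}\theta^{j-\ell-1}q_{\mathbf W,j}(\mathbf U)\Big)\le\frac{pw}9\Big(1+\frac2{16}\Big)\operatorname{tr}\mathbf W=\frac{pw}8\operatorname{tr}\mathbf W.$$

We obtain

$$\begin{aligned}\frac\nu\gamma\,\mathbb E[J(\mathbf Y^+)-J(\mathbf Y)\mid\mathbf Y]\ge{}&g(\mathbf U)-g(\mathbf Y)+\langle\mathbf C',\mathbf Y-\mathbf U\rangle-\sum_{j>\ell}\theta^{j-\ell}q_{\mathbf M,j}(\mathbf U)\\&+\theta q_{\mathbf M,\ell+1}(\mathbf Y)-\frac{pw}8\operatorname{tr}\mathbf W-\sum_e\xi_e .\end{aligned} \tag{8}$$

Convexity gives $\langle\nabla q_{\mathbf M}(\mathbf Y),\mathbf Y-\mathbf U\rangle\ge q_{\mathbf M}(\mathbf Y)-q_{\mathbf M}(\mathbf U)$, and here $q_{\mathbf M}(\mathbf U)=q_{\mathbf M,\ell}(\mathbf U)$. Lemma 2(1) gives $\langle\nabla\varphi(\mathbf Y),\mathbf U\rangle\le\frac p{12}\operatorname{tr}\mathbf W$. Lemma 2(3) with $r=5/8$ then yields

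$$\langle\nabla\varphi(\mathbf Y),\mathbf Y-\mathbf U\rangle-\tfrac p8\operatorname{tr}\mathbf W\ge\varphi(\mathbf Y)-4N(7/8)^p.$$

The right side of (8) is therefore at least $t'-J(\mathbf Y)$, where

$$t'=t(\mathbf U)-4Nw(7/8)^p-\sum_e\xi_e.$$

*Conclusion.* We have shown that

$$\mathbb E[t'-J(\mathbf Y^+)]\le(1-\gamma/\nu)\,\mathbb E[t'-J(\mathbf Y)].$$

At the start, $t'-J(\mathbf 0)\le t(\mathbf U)\le w$. After $\nu p^2$ steps the expectation is at most $we^{-p/6}\le w(7/8)^p$. Hence $\mathbb EJ(\mathbf Y)\ge t(\mathbf U)-\xi_c$. ∎

The factor of four between the two radii is the same at every level, so it does not accumulate with depth. Algorithm 1 was written with full-size matrices. We now show that it can run on the decimated arrays.

**Lemma 4.** On a block with $s$ entries, one repetition of step 3, without the recursive call, can be done in $sn^{\omega-2}(\log Np)^{O(1)}$ operations.

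*Proof.* Let $\mathbf V$ be supported on the block, let $\tilde{\mathbf V}$ be its decimation, and let $\tilde{\mathcal F}$ be the transform of the decimated size. Consider a transformed axis of length $k$ on which the block is $u+\sigma\mathbb Z_k$. Along this axis we have the aliasing identity

$$(\mathcal F^*\mathbf V)_t=\sigma^{-1/2}e^{2\pi iut/k}\,(\tilde{\mathcal F}^*\tilde{\mathbf V})_{t\bmod(k/\sigma)}. \tag{9}$$

On the block, $q_{\mathbf M}$ therefore has the form

$$q_{\mathbf M}(\mathbf V)=\operatorname{tr}(\tilde{\mathbf V}^*\mathbf A\tilde{\mathbf V})+\operatorname{tr}(\tilde{\mathbf V}\mathbf B\tilde{\mathbf V}^*)+\sum_ta_t\,|(\tilde{\mathcal F}^*\tilde{\mathbf V})_t|^2,$$

with $s$ weights $a_t$. A call uses only this restricted form and the entries of $\mathbf C$ on its block, so we store only these. To pass to a child, take principal submatrices of $\mathbf A$ and $\mathbf B$, and average the weights over aliased positions according to (9).

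The Fourier part of $\mathbf T(\mathbf Y)$ is a direct sum of $2\times2$ matrices. The diagonals of their powers depend only on the moduli $|(\mathcal F^*\mathbf Y)_t|$, which agree at aliased positions. The Fourier parts of $\varphi_p$, of $q_{\mathbf W}$ and of both restricted gradients thus need $O(1)$ fast transforms of size $s$ and $O(s\log p)$ further operations.

It remains to treat the spectral part, where rows and columns outside the block decouple. If $s<n^2$, the sides of the block are at most $n$ and differ by at most a factor of two. Dense storage and repeated squaring then cost $O(s^{\omega/2}\log p)$.

If $s\ge n^2$, the block has $s/n$ rows and all $n$ columns. Every power of the spectral part of $\mathbf T(\mathbf Y)$ has the form

$$\begin{pmatrix}a\mathbf I+\tilde{\mathbf Y}\mathbf P_1\tilde{\mathbf Y}^*&\tilde{\mathbf Y}\mathbf P_2\\\mathbf P_2\tilde{\mathbf Y}^*&\mathbf P_3\end{pmatrix},$$

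where the $\mathbf P_i$ are polynomials in $\tilde{\mathbf Y}^*\tilde{\mathbf Y}$. Repeated squaring finds them in $O(sn^{\omega-2}+n^\omega\log p)$ operations. We store $\mathbf A$ as a multiple of $\mathbf I$ plus at most $h$ factored terms of rank at most $n$, one for each ancestor. Applying it costs $O(hsn^{\omega-2})$. Expanding it for a child with fewer than $n^2$ entries costs $O(hn^\omega)$. ∎

**Theorem 2.** Let $w_0\ge4(\Gamma+\|\mathbf C\|^\circ)$ and $\delta\ge N^{-O(1)}$. The output $\mathbf V$ of $\mathrm{RML}(G,\mathbf C,\mathbf 0)$ satisfies $\|\mathbf V\|\le1$ and

$$\mathbb E[g(\mathbf V)-\langle\mathbf C,\mathbf V\rangle]\ge\max_{\|\mathbf U\|\le1/4}\{g(\mathbf U)-\langle\mathbf C,\mathbf U\rangle\}-\delta w_0 .$$

It is computed in $mn^{\omega-1}\exp\big(O(\sqrt{\log N\log\log N})\big)$ operations.

*Proof.* Apply Lemma 3 with $\mathbf M=\mathbf 0$. Fewer than $N$ blocks are not cells, and each of them has $w_\ell\le b^{h-1}w_0\le Nw_0$. Hence $\xi_G\le5N^3(7/8)^pw_0\le\delta w_0$.

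At level $\ell<h$ there are at most $(bp^2)^{\ell+1}$ repetitions of step 3, each on $N/b^\ell$ entries. By Lemma 4, the total cost is $bp^{2h}Nn^{\omega-2}(\log N)^{O(1)}$. Here $p=O(\log N)$ and $h\le1+\sqrt{\ln N/\ln p}$, so $bp^{2h}\le p^{O(1)}\exp(3\sqrt{\ln N\ln p})$. ∎

### 3.3 Multilevel Solution of CPCP

By (3), $\phi_\rho(\mathbf Z)$ is the loss of $\mathbf Z$ when corrections are allowed at the price $\rho$. The outer loop doubles this price in stages while barely increasing $\phi_\rho(\mathbf Z)+\|\mathbf Z\|_*$. Once the price reaches $N$, the remaining correction can be made cell by cell.

Given $\epsilon\in[1/N,1]$, set

$$\alpha=\frac\epsilon{34\log_2N},\qquad\eta=\frac\alpha{40N},\qquad a=\frac{17/8+2\alpha}3 .$$

Let $\bar p$ be the least even integer with $4Ne^{-\alpha\bar p/3}\le\eta$, and put $\tau=\alpha/(4\bar p)$.

> **Algorithm 2.** Multilevel CPCP.
>
> 1. Set $\mathbf Z\leftarrow\mathbf 0$. Perform steps 2–4 for $\rho=1,2,4,\dots,N/2$.
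> 2. Define $\hat g(\mathbf Y)=g(8\rho\mathbf Y)-8\rho\langle\mathcal A^*\mathbf Z,\mathbf Y\rangle$. Compute $\bar\Gamma=\max_{\|\mathbf Y\|_\infty\le1}\hat g(\mathbf Y)$ cell by cell. Set $w\leftarrow2\bar\Gamma a^{-\bar p}$, $\mathbf Y\leftarrow\mathbf 0$ and $\mathbf B\leftarrow\mathbf 0$.
> 3. Repeat $\lceil\tau^{-1}\ln(1/\eta)\rceil$ times:
>    - $\mathbf K\leftarrow w\,\mathbf K_{\bar p}(\mathbf Y)$.
>    - $\mathbf V\leftarrow\mathrm{RML}(G,\mathcal A^*\mathbf K,\mathbf 0)$, run for $\hat g$ with $w_0=12\bar p\bar\Gamma$ and $\delta=\eta/(12\bar p)$.
>    - $\mathbf Y\leftarrow(1-\tau)\mathbf Y+\tau\mathbf V$ and $\mathbf B\leftarrow(1-\tau)\mathbf B+\tau\mathbf K$.
>    - If $\varphi_{\bar p}(\mathbf Y)>a^{\bar p}$, reset $\mathbf Y\leftarrow\mathbf 0$.
> 4. $\mathbf Z\leftarrow\mathbf Z+\mathbf B/(8\rho)$.
> 5. After the last stage, find $\mathbf E$ minimising $f(\mathcal A^*\mathbf Z+\mathbf E)+\|\mathbf E\|_1$, cell by cell.
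> 6. Let $(\mathbf L,\mathbf S)$ be the pair encoded by $\mathbf Z$. Add $\mathcal F^*\mathbf E$ to $\mathbf L$ if $\lambda_L=1$, and to $\mathbf S$ otherwise. Return the pair.

**Lemma 5.** A stage with price $\rho$ that starts at $\mathbf Z$ ends at a point $\mathbf Z^+$ with

$$\mathbb E\big[\phi_{2\rho}(\mathbf Z^+)+\rho\|\mathbf Z^+-\mathbf Z\|_*\big]\le(1+17\alpha)\,\phi_\rho(\mathbf Z).$$

*Proof.* Write $\varphi=\varphi_{\bar p}$ and $v=\phi_\rho(\mathbf Z)=\max_{\|\mathbf Y\|\le1/8}\hat g(\mathbf Y)$. Lemma 1 and (4), applied to $\hat g$, give

$$\max_{\|\mathbf Y\|\le1}\hat g(\mathbf Y)\le\bar\Gamma\le8Nv.$$

Define $J(\mathbf Y)=\hat g(\mathbf Y)-w\varphi(\mathbf Y)$ and the convex function

$$R(\mathbf B)=\max_{\|\mathbf U\|\le1/4}\{\hat g(\mathbf U)-\langle\mathbf B,\mathcal A\mathbf U\rangle\}+\tfrac18\|\mathbf B\|_* .$$

By (3), the quantity to be bounded is the final value of $\mathbb ER(\mathbf B)$.

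Put $a'=(17/8+\alpha)/3$. Since $a'\le ae^{-\alpha/3}$,

$$\varphi(\mathbf 0)\le4N(a')^{\bar p}\le\eta\,a^{\bar p}. \tag{10}$$

Every iterate thus satisfies $\varphi(\mathbf Y)\le a^{\bar p}$. By (7) and Lemma 2(1), it follows that $\|\mathbf Y\|\le(1+16\alpha)/8$ and $\|\mathbf K\|_*\le2\bar p\bar\Gamma$. In particular, Theorem 2 applies to each call, with error $\eta\bar\Gamma$.

A trial point has norm at most one. If it triggers a reset, then its value of $J$ is at most $\bar\Gamma-2\bar\Gamma\le J(\mathbf 0)$. Resets therefore do not decrease $J$.

Let $\mathbf W=\mathbf T(\mathbf Y)^{\bar p-1}$. Concavity, Lemma 2(2) and the bound $q_{\mathbf W}(\mathbf V-\mathbf Y)\le4\operatorname{tr}\mathbf W$ give

$$\frac{J(\mathbf Y^+)-J(\mathbf Y)}\tau\ge\hat g(\mathbf V)-\langle\mathbf K,\mathcal A\mathbf V\rangle-\hat g(\mathbf Y)+w\Big(\langle\nabla\varphi(\mathbf Y),\mathbf Y\rangle-\frac{\bar p\alpha}3\operatorname{tr}\mathbf W\Big).$$

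Apply Lemma 2(3) with $r=1/8+\alpha$, then Lemma 2(1) and (10). They show that the last term is at least $\frac18\|\mathbf K\|_*+w\varphi(\mathbf Y)-2\eta\bar\Gamma$. By Theorem 2,

$$\mathbb E[J(\mathbf Y^+)\mid\mathbf Y]\ge(1-\tau)J(\mathbf Y)+\tau\big(R(\mathbf K)-3\eta\bar\Gamma\big).$$

Convexity gives $R(\mathbf B^+)\le(1-\tau)R(\mathbf B)+\tau R(\mathbf K)$. Subtracting,

$$\mathbb E[R(\mathbf B^+)-J(\mathbf Y^+)]\le(1-\tau)\,\mathbb E[R(\mathbf B)-J(\mathbf Y)]+3\tau\eta\bar\Gamma .$$

The initial gap is at most $2\bar\Gamma$, so the final expected gap is at most $5\eta\bar\Gamma\le\alpha v$. Finally, (4) gives $J(\mathbf Y)\le\hat g(\mathbf Y)\le(1+16\alpha)v$. ∎

**Theorem 3 (Complexity of multilevel CPCP).** For every instance of (1) that satisfies Assumption 1, and every $\epsilon\in[1/N,1]$, Algorithm 2 returns a pair with

$$\mathbb E\,F(\mathbf L,\mathbf S)\le(1+\epsilon)F^\star$$

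after

$$\epsilon^{-2}\,mn^{\omega-1}\exp\big(O(\sqrt{\log N\log\log N})\big)$$

operations. The implied constant does not depend on the loss, the data or the weights.

*Proof.* The quantity $\phi_\rho(\mathbf Z)+\|\mathbf Z\|_*$ starts at $F^\star$. Since $\rho\ge1$, Lemma 5 shows that each stage multiplies its expectation by at most $1+17\alpha$. After $\log_2N$ stages,

$$\mathbb E[\phi_N(\mathbf Z)+\|\mathbf Z\|_*]\le e^{\epsilon/2}F^\star\le(1+\epsilon)F^\star .$$

By duality and Lemma 1, the array $\mathbf E$ of step 5 satisfies

$$f(\mathcal A^*\mathbf Z+\mathbf E)+\|\mathbf E\|_1=\max_{\|\mathbf Y\|_\infty\le1}\{g(\mathbf Y)-\langle\mathbf Z,\mathcal A\mathbf Y\rangle\}\le\phi_N(\mathbf Z).$$

We have $\|\mathcal F^*\mathbf E\|_*\le\|\mathbf E\|_1$ and $\|\mathcal F^*\mathbf E\|_1\le\sqrt{N_F}\|\mathbf E\|_1$. By our scaling, step 6 adds at most $\|\mathbf E\|_1$ to the norm terms of $F$. Hence $F(\mathbf L,\mathbf S)\le\phi_N(\mathbf Z)+\|\mathbf Z\|_*$.

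Step 3 is repeated $O(\epsilon^{-2}\log^5N)$ times in all. Each repetition makes one call covered by Theorem 2. It also evaluates $\varphi_{\bar p}$ and $\mathbf K_{\bar p}$, which is done by repeated squaring as in Lemma 4. ∎

The algorithm has finitely many random outcomes, so the output always has finite objective and satisfies any hard constraints exactly. By Markov's inequality, its relative error is at most $\epsilon/\beta$ with probability at least $1-\beta$.

## 4 Applications

### 4.1 Compressive Video and Dynamic Imaging

**Corollary 1.** For every sampling pattern $\Omega$, all data $\mathbf D$ and all weights, the problem

$$\min_{\mathbf L,\mathbf S}\ \tfrac12\|\mathcal P_{\mathcal Q}[\mathbf L+\mathbf S-\mathbf D]\|_F^2+\lambda_L\|\mathbf L\|_*+\lambda_S\|\mathbf S\|_1$$

and its equality-constrained form can be solved to expected relative error $\epsilon\ge1/N$ in $\epsilon^{-2}mn^{\omega-1}N^{o(1)}$ operations. Fourier basis pursuit and the Fourier Lasso take $\epsilon^{-2}N^{1+o(1)}$ operations.

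This is Theorem 3 for the losses of Section 2. If only the spatial axes are transformed, every frame may have its own sampling pattern. Transforming time as well covers sparsity in temporal frequency, as in the single-coil Cartesian case of [5]. If $\mathbf D$ is real and $\mathcal Q$ is closed under conjugation, taking real parts of the output does not increase the objective.

### 4.2 Sparse Recovery under the Null Space Property

Let $\sigma_k(\mathbf s)$ be the $\ell_1$ distance from $\mathbf s$ to the $k$-sparse vectors. A pattern has the *null space property* of order $2k$ with constant $\varrho<1$ if $\|\mathbf u_T\|_1\le\varrho\|\mathbf u_{T^c}\|_1$ for all $\mathbf u\in\mathcal Q^\perp$ and $|T|\le2k$. Put $\kappa=(1+\varrho)/(1-\varrho)$. By [26, Theorem 4.14], this property is equivalent to

$$\|\mathbf z-\mathbf x\|_1\le\kappa\big(\|\mathbf z\|_1-\|\mathbf x\|_1+2\sigma_{2k}(\mathbf x)\big)\quad\text{whenever }\mathcal P_{\mathcal Q}\mathbf z=\mathcal P_{\mathcal Q}\mathbf x. \tag{11}$$

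**Corollary 2.** Suppose that $\Omega$ has this property for a fixed $\varrho$. For every $\mathbf s^\star$ and $j\ge1$, one can compute from $\mathcal P_{\mathcal Q}\mathbf s^\star$, in $jN^{1+o(1)}$ operations, a vector $\mathbf s^{(j)}$ with

$$\mathbb E\|\mathbf s^{(j)}-\mathbf s^\star\|_1\le2^{-j}\|\mathbf s^\star\|_1+10\kappa\,\sigma_k(\mathbf s^\star).$$

*Proof.* Start from $\mathbf s^{(0)}=\mathbf 0$. Given the $k$-sparse vector $\mathbf s^{(j)}$, put $\mathbf x=\mathbf s^\star-\mathbf s^{(j)}$, so that $\sigma_{2k}(\mathbf x)\le\sigma_k(\mathbf s^\star)$. Solve basis pursuit for the known data $\mathcal P_{\mathcal Q}\mathbf x$ with $\epsilon=1/(4\kappa)$, and call the result $\mathbf z$. Let $\mathbf s^{(j+1)}$ keep the $k$ largest entries of $\mathbf s^{(j)}+\mathbf z$. Then

$$\|\mathbf s^{(j+1)}-\mathbf s^\star\|_1\le2\|\mathbf z-\mathbf x\|_1+\sigma_k(\mathbf s^\star).$$

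By (11), the conditional expectation of the right side is at most $\frac12\|\mathbf x\|_1+5\kappa\sigma_k(\mathbf s^\star)$. Iterating proves the claim. ∎

Unlike the restricted isometry property, the null space property survives the addition of arbitrary frequencies. Corollary 2 therefore still applies after an adversary enlarges a good sampling pattern.

### 4.3 Total Variation Reconstruction and Deblurring

**Corollary 3.** Let $\mathbf u$ be a periodic image on $G$ with Fourier transform $\hat{\mathbf u}$. Let $\mathbf k_1,\dots,\mathbf k_r$ be a bounded number of convolution kernels, and let each $\psi_\zeta$ be closed and convex with minimum zero. Then

$$\min_{\mathbf u}\ \sum_{\zeta\in G}\psi_\zeta(\hat u_\zeta)+\lambda\sum_{j=1}^r\|\mathbf k_j*\mathbf u\|_1$$

can be solved to expected relative error $\epsilon\ge1/N$ in $\epsilon^{-2}N^{1+o(1)}$ operations.

*Proof.* Add zero kernels until $r$ is a power of two. Stack the images $\mathbf k_j*\mathbf u$ along a new untransformed axis to form $\mathbf S$, and take $\lambda_L=\infty$. Let $\mathbf v_\zeta\in\mathbb C^r$ collect the multipliers of the kernels at frequency $\zeta$. On the fibre over $\zeta$, define

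$$f_\zeta(\mathbf x)=\min\{\psi_\zeta(z):\mathbf x=z\mathbf v_\zeta\},$$

with value $\infty$ if there is no such $z$. These functions satisfy Assumption 1, and the two problems have the same value. From any $\mathbf S$ with finite objective, the minimising $z$ at each frequency gives an image whose objective is the same. ∎

Difference kernels give anisotropic total variation. Constraints on a set of frequencies give reconstruction from partial Fourier data, and quadratic $\psi_\zeta$ give periodic deblurring. The bound does not depend on the conditioning of the blur.

## 5 Conclusion

A hierarchy of fixed decimation operators solves Fourier-sampled CPCP to constant relative accuracy at the cost of $N^{o(1)}$ single-level iterations. No assumption on rank, sparsity, incoherence or coarse representability is needed. For basis pursuit and total variation imaging the running time is almost linear.

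These are asymptotic results in exact arithmetic. The subpolynomial factor is large, and we make no claim about speed at practical sizes. The bound improves on smoothing when $\epsilon\ge N^{-1/2+o(1)}$. Theorem 1 covers only the methods it describes. General measurement subspaces and off-grid frequencies remain open, as does a better dependence on $\epsilon$.
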